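# Polynomial Translations for Fuzzy Answer Set Programs with Recursive t-Conorms, and Their Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Janssen, Schockaert, Vermeir and De Cock showed that the answer sets of a fuzzy answer set program with t-norm bodies are the models of its completion and its, possibly exponentially many, loop formulas. They left open how to treat t-conorms. We give an exact translation of quadratic size for programs with atomic heads in which each recursive component uses, besides the maximum, either (i) arbitrary t-norms, or (ii) the minimum and arbitrary Archimedean t-conorms, or (iii) the product t-norm and the Łukasiewicz t-norm and t-conorm. The translation uses auxiliary atoms, Łukasiewicz and product connectives, and Gödel negation. For the six standard connectives the three cases are exhaustive: no other combination has a polynomial-time translation into this logic unless coNP ⊆ ∃ℝ. For Łukasiewicz programs with atomic heads and unrestricted recursion we give a finite, sound and complete family of loop formulas, and we prove that the existence of an answer set is $\Sigma_2^P$-complete.

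## 1 Introduction

Fuzzy answer set programming (FASP) applies the stable model semantics to atoms with truth values in $[0,1]$. One way to solve a program is to translate it into a fuzzy propositional theory and hand that theory to a satisfiability solver. Janssen et al. (2012) gave such a translation, consisting of the completion and one formula per loop, for programs whose rule bodies are t-norms of literals. Alviano and Peñaloza (2015) gave a polynomial translation for the Gödel and Łukasiewicz connectives, provided that there is no recursion through the Łukasiewicz t-conorm.

Both results rely on the fact that a loop of t-norms cannot raise a truth value. A loop through a t-conorm can do so, and it may have to be traversed exponentially or infinitely often before its value is reached. Janssen et al. doubted that loop formulas could cover the Łukasiewicz t-norm and t-conorm together. Blondeel et al. (2014) placed such programs between NP and $\Sigma_2^P$ and related their complexity to an open problem on integer equations.

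In this paper we certify many traversals of a loop at once, by one local condition per atom. All programs are ground, and every head is an atom or a constant. Our contributions are the following.

1. We translate a program into a theory of quadratic size whose models, restricted to the original atoms, are its answer sets, provided that each recursive component is of one of three kinds (Theorem 1). This covers all programs of Janssen et al. and two kinds of recursion through t-conorms. The theory uses auxiliary atoms, Łukasiewicz and product connectives, and Gödel negation. For Łukasiewicz programs there is a version of cubic size without products.
2. We give finitely many loop formulas that characterize the answer sets of any Łukasiewicz program, with no restriction on recursion (Theorem 2).
3. Assuming coNP ⊄ ∃ℝ, we show that Theorem 1 covers every set of standard connectives that has a polynomial-time translation (Theorem 3). We also show that answer set existence for Łukasiewicz programs is $\Sigma_2^P$-complete (Theorem 4).

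Sections 2 and 3 fix the logics and the semantics. Section 4 contains the polynomial translation, Section 5 the loop formulas, and Section 6 the lower bounds. Section 7 discusses related work and Section 8 concludes.

## 2 Preliminaries

A **t-norm** is an increasing, commutative and associative operation on $[0,1]$ with unit $1$. A **t-conorm** is such an operation with unit $0$. We call both **connectives**. Every t-norm is at most $\min$ and every t-conorm is at least $\max$. The six **standard** connectives are:

| | t-norm | t-conorm |
|---|---|---|
| Gödel | $T_m(x,y)=\min(x,y)$ | $S_m(x,y)=\max(x,y)$ |
| Łukasiewicz | $T_l(x,y)=\max(0,x+y-1)$ | $S_l(x,y)=\min(1,x+y)$ |
| product | $T_p(x,y)=xy$ | $S_p(x,y)=x+y-xy$ |

A **negator** is a decreasing map on $[0,1]$ that swaps $0$ and $1$. The standard ones are $N_l(x)=1-x$ and the Gödel negator $N_m$, which is $1$ at $0$ and $0$ elsewhere.

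A t-conorm $S$ is **Archimedean** if the iterates $S(y,\dots,y)$ tend to $1$ for every $y>0$. Examples are $S_l$ and $S_p$. If $S(x,y)=x$, then all iterates of $y$ are at most $x$. Hence an Archimedean t-conorm satisfies

$$S(x,y)\le z<1\ \Longrightarrow\ x\le z\text{ and }y\le z,\text{ both strictly if }x,y>0. \tag{1}$$

We write $\text{Ł}_\Delta$ for the propositional logic with $T_m,T_l,S_m,S_l,N_l,N_m$ and rational constants, and ŁΠ for its extension by $T_p$ and $S_p$. A **model** of a theory gives each of its formulas the value $1$. Satisfiability in $\text{Ł}_\Delta$ is in NP: guess a linear piece for each subformula and solve the resulting linear inequalities. Satisfiability in ŁΠ is in ∃ℝ, the class of problems that reduce in polynomial time to the existential theory of the reals. Adding the residual implicators would change neither bound.

The formula $N_m(T_l(F,N_l(G)))$ has value $1$ if $F\le G$ and value $0$ otherwise. We may therefore use Boolean combinations of comparisons as formulas. More generally, we have the following standard fact.

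**Lemma 1.** *Every subset of $[0,1]^d$ that is first-order definable in $(\mathbb R,+,\cdot,<,0,1)$ is the set of models of a formula of ŁΠ. If the definition does not use multiplication, a formula of $\text{Ł}_\Delta$ suffices.*

*Proof.* By quantifier elimination (Tarski 1951), the set is a Boolean combination of inequalities $p\le q$ between polynomials with nonnegative rational coefficients. After scaling, the coefficients on each side sum to at most $1$. Then $p$ and $q$ can be written with constants, $T_p$ and $S_l$.

Without multiplication, Fourier–Motzkin elimination gives inequalities $\ell\le0$, where $\ell$ is affine with integer coefficients. The function $\min(1,\max(0,\ell))$ is given by a formula in $S_l$ and $N_l$ (McNaughton 1951), and we apply $N_m$ to it. ∎

## 3 Fuzzy Answer Set Programming

A **body** is a formula built by connectives from atoms, constants and negative literals $N(a)$. A **program** $P$ is a finite set of rules $a\gets B$, with $a$ an atom, and **constraints** $c\gets B$, with $c$ a constant. An **interpretation** maps atoms to $[0,1]$, and interpretations are ordered pointwise. The interpretation $I$ satisfies $c\gets B$ if $I(B)\le c$.

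The **reduct** $P^I$ replaces each negative literal by its value under $I$. Its consequence operator maps $J$ to the interpretation that gives each atom $a$ the largest value $J(B)$ over the rules $a\gets B$ of $P^I$, or $0$ if there is none. This operator is monotone. We call $I$ an **answer set** if it is the least fixpoint of the operator and satisfies the constraints. For t-norm bodies this is the semantics of Janssen et al. (2012).

A program is **standard** if its connectives and negators are standard and its constants are rationals, written in binary. A **Łukasiewicz program** is a standard program without $T_p$ and $S_p$.

**Definition 1 (Normal form).** A program is in **normal form** if every constraint has an atom as its body and every atom $a$ heads exactly one rule $a\gets f_a$, of one of two shapes:

- $f_a$ is a constant or a negative literal. Then $a$ is a **leaf**.
- $f_a$ is a connective applied to two atoms, possibly equal. These are the **connective** and the **arguments** of $a$.

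To obtain the normal form, join the rules for each atom by $S_m$, name subformulas by new atoms, and write $a\gets b$ as $a\gets S_m(b,b)$. The size grows linearly. In a fixpoint of a reduct, each new atom has the value of the subformula it names. So the old and new fixpoints are in order-preserving bijection, and the answer sets correspond. In Sections 3 to 5, $P$ is in normal form and has $n$ atoms.

The **completion** $comp(P)$ consists of the equations $a=f_a$ and the inequalities $b\le c$ for the constraints $c\gets b$. Once $I$ is fixed, $f_a(J)$ denotes the value of $f_a$ with arguments evaluated in $J$ and negative literals evaluated in $I$. We write $\mu$ for the least fixpoint of $f=(f_a)_a$. By the Knaster–Tarski theorem, $f(J)\le J$ implies $\mu\le J$. Thus

$$I\text{ is an answer set}\iff I\models comp(P)\text{ and }I\le\mu. \tag{2}$$

**Lemma 2.** *Let $J\le\mu$. If $f_a(J)\le J(a)$ for every $a$ with $J(a)<\mu(a)$, then $J=\mu$.*

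*Proof.* The other atoms satisfy $f_a(J)\le f_a(\mu)=\mu(a)=J(a)$. Hence $f(J)\le J$. ∎

The **dependency graph** has an edge from each atom to each of its arguments. A **component** is a strongly connected component of this graph. It is **recursive** if it contains a cycle.

**Definition 2 (Tame program).** A recursive component $K$ is

1. **conjunctive** if the connective of each of its atoms is a t-norm or $S_m$;
2. **disjunctive** if the connective of each of its atoms is $T_m$, $S_m$ or an Archimedean t-conorm;
3. **convex** if each of its atoms has connective $T_l$, $T_p$, $S_l$ or $S_m$, or has connective $T_m$ and an argument outside $K$.

A program is **tame** if each recursive component of its normal form is of one of these kinds.

Different components may be of different kinds, and connectives outside recursive components are unrestricted. Every program with t-norm bodies is tame. So are the programs that illustrate the difficulty of t-conorms in Section 7 of Janssen et al. (2012).

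## 4 Stepwise Completion of FASP Programs

By (2), what the completion lacks is a proof that $I\le\mu$. We build one from steps, each of which turns a lower bound $X$ on $\mu$ into a new lower bound $Y$. The idea is that a model which falls short of $Y$ at one atom must fall short more seriously at another. With finitely many atoms this is impossible.

Fix $I$, and let $a$ have arguments $b$ and $c$. If the connective of $a$ is standard, we say that $J$ **passes at** $a$ when $f_a(J)\le J(a)$. If it is a nonstandard Archimedean t-conorm, we say so when $J(b)\le J(a)$ and $J(c)\le J(a)$, both strictly if $J(b),J(c)>0$. By (1), in either case $f_a(J)\le J(a)<1$ implies that $J$ passes at $a$.

**Definition 3 (Step).** Let $X$ and $Y$ be interpretations. Give each atom a **weight** $v_a>0$ and a real **rank** $\rho_a$. The **shortfall** of an interpretation $J$ at $a$ is

$$\delta_J(a)=\frac{Y(a)-J(a)}{v_a}.$$

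The atom $a$ is **justified** if one of the following holds.

- **(J1)** $Y(a)\le\max(X(a),f_a(X))$.
- **(J2)** The connective of $a$ is standard or an Archimedean t-conorm. Moreover, for every $J\ge X$ that passes at $a$ and has $J(a)<Y(a)$, some argument $b$ of $a$ satisfies either $\delta_J(b)>\delta_J(a)$, or $\delta_J(b)=\delta_J(a)$ and $\rho_b<\rho_a$.

There is a **step** from $X$ to $Y$ if all atoms are justified for some weights and ranks. It is a **unit step** if all weights can be taken to be $1$.

By rescaling, we may assume that weights and ranks lie in $[0,1]$. The **plain step** on a component $K$ replaces $X$ by $\max(X,f(X))$ on $K$ and changes nothing else. It is a unit step by (J1), and it preserves $X\le\mu$.

**Example 1.** Consider $a\gets S_l(a,c)$ and $c\gets\varepsilon$, with $\varepsilon>0$. Iterating $f$ takes about $1/\varepsilon$ rounds. However, a plain step gives $c$ the value $\varepsilon$, and a second step gives $a$ the value $1$. Indeed, no $J$ with $J(c)\ge\varepsilon$ and $J(a)<1$ passes at $a$.

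**Example 2.** Consider $a\gets S_l(b,c)$, $b\gets T_p(a,a)$ and $c\gets1/4$. The completion has two models, with $a=1/2$ and $a=1$. The first is the answer set, and no finite number of iterations reaches it. Let $X$ and $Y$ give $(a,b,c)$ the values $(0,0,1/4)$ and $(1/2,1/4,1/4)$. Take unit weights and $\rho_b<\rho_a$. If $J\ge X$ passes at $a$, then $\delta_J(b)\ge\delta_J(a)$. If $J(a)^2\le J(b)<1/4$, then $\delta_J(b)\le(1/2+J(a))\,\delta_J(a)<\delta_J(a)$. So there is a step from $X$ to $Y$.

Condition (J1) is a comparison between formulas. Condition (J2) is a first-order statement about the values of $X,Y,v,\rho$ at no more than three atoms. Only finitely many such statements arise, since the one for nonstandard t-conorms does not mention the t-conorm. By Lemma 1, each is expressed by a fixed formula of ŁΠ. For unit weights and connectives other than $T_p$ and $S_p$, a fixed formula of $\text{Ł}_\Delta$ suffices.

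**Definition 4 (Stepwise completion).** The theory $scomp_k(P)$ has new atoms for the values of interpretations $X_0,\dots,X_k$ and for the weights and ranks of $k$ steps. It consists of

- the completion $comp(P)$;
- the equations $X_0(a)=0$ and $X_k(a)=a$, for each atom $a$ of $P$;
- for each such $a$ and $1\le i\le k$, the formula stating that $a$ has positive weight and is justified in the step from $X_{i-1}$ to $X_i$.

Negative literals always refer to the original atoms. The theory $scomp^1_k(P)$ is defined in the same way, with all weights equal to $1$.

Both theories add $O(kn)$ symbols to the completion. We now show that, in a tame program, few steps lead from $0$ to $\mu$.

Order the components so that the arguments of an atom lie in its own component or in an earlier one. Call $X$ **ready for** $K$ if $X\le\mu$ and $X=\mu$ on all components before $K$. In Lemmas 3 to 6, $X$ is ready for $K$, and

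$$U=\{a\in K: X(a)<\mu(a)\}.$$

Thus $\mu>0$ on $U$, and $X(b)=\mu(b)$ for every argument $b\notin U$ of an atom in $K$. A sequence of steps **makes progress** if it changes only values in $U$, stays below $\mu$, and ends with some $a\in U$ at the value $\mu(a)$.

**Lemma 3.** *If $K$ is conjunctive or not recursive, and $U\ne\emptyset$, then the plain step makes progress.*

*Proof.* If $K=\{a\}$ is not recursive, then $f_a(X)=\mu(a)$. Otherwise let $\lambda=\max_{a\in U}f_a(X)$, attained at $a_0$. Let $J$ be $\min(\mu,\lambda)$ on $U$ and $\mu$ elsewhere. Then $f_a(J)\le\lambda$ for every $a\in U$:

- If $a$ has no argument in $U$, then $f_a(J)=f_a(X)\le\lambda$.
- If $a$ has a t-norm and an argument $b\in U$, then $f_a(J)\le J(b)\le\lambda$.
- If $a$ has connective $S_m$, then its arguments in $U$ have value at most $\lambda$, and the others have $J(b)=X(b)\le f_a(X)\le\lambda$.

By Lemma 2, $J=\mu$. Hence $\mu(a_0)\le\lambda=f_{a_0}(X)$. ∎

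**Lemma 4.** *If $K$ is disjunctive, then at most $2|K|$ unit steps, changing only values in $K$, lead from $X$ to an interpretation that equals $\mu$ on $K$.*

*Proof.* For $a\in K$, whether $f_a(J)>0$ depends only on which arguments are positive in $J$. So after $|K|$ plain steps, a further plain step makes no new atom positive. Rename the result $X$. Apply Lemma 2 to the interpretation that is $0$ at the zeros of $X$ in $K$ and $\mu$ elsewhere. This shows that $X$ and $\mu$ have the same zeros in $K$. It now suffices to make progress from any such $X$ by one unit step that lowers no value.

Let $\lambda=\min_{a\in U}\mu(a)>0$. We list atoms of $U$ one at a time. Call $b$ *safe* if it is already listed, or if $b\notin U$ and $\mu(b)\ge\lambda$. An atom may be listed if

- (a) its connective is $T_m$ and both arguments are safe;
- (b) its connective is a t-conorm and some argument is safe; or
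- (c) its connective is an Archimedean t-conorm and $\mu$ is positive at both arguments.

Suppose that the process stops with a nonempty set $W\subseteq U$ unlisted. Choose $\lambda'\in[0,\lambda)$ at least as large as every value of $\mu$ below $\lambda$. Let $J$ be $\lambda'$ on $W$ and $\mu$ elsewhere. Every unsafe atom has value at most $\lambda'$ in $J$. An atom of $W$ with connective $T_m$ has an unsafe argument. An atom of $W$ with a t-conorm has only unsafe arguments, and one of them has value $0$ if the t-conorm is Archimedean. So $f_a(J)\le\lambda'$ on $W$, contradicting Lemma 2. Hence all of $U$ is listed.

Let $Y$ be $\max(X,\lambda)$ on $U$ and $X$ elsewhere, and rank the atoms of $U$ by their position in the list. Condition (J1) covers the atoms with $Y(a)=X(a)$ and the atoms of $U$ that have no argument in $U$. For any other atom $a$, let $J\ge X$ pass at $a$ with $J(a)<Y(a)=\lambda$.

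In cases (a) and (b), some argument $b$ that was safe when $a$ was listed has $J(b)\le J(a)<\lambda$. A safe argument outside $U$ has $J(b)\ge\mu(b)\ge\lambda$. So $b\in U$, and we get $\rho_b<\rho_a$ and $\delta_J(b)\ge\delta_J(a)$.

In case (c), both arguments are positive in $X$, hence in $J$. By (1), or by the definition of passing, an argument $b\in U$ has $J(b)<J(a)$. So $\delta_J(b)>\delta_J(a)$.

Thus there is a unit step to $Y$. It makes progress at an atom with $\mu(a)=\lambda$. ∎

For convex components we remove the upper truncations. For $a\in K$, define $g_a$ to be $b+c$ if $f_a=S_l(b,c)$, to be $b$ if $f_a$ is the minimum of $b$ and an atom $c\notin K$, and to be $f_a$ otherwise. Then

$$f_a\le g_a,\qquad\text{and}\qquad f_a(J)=g_a(J)\ \text{ whenever }J\ge X\text{ and }f_a(J)<\mu(a). \tag{3}$$

For the minimum, this holds because $J(c)\ge\mu(c)\ge\mu(a)$.

**Lemma 5.** *If $K$ is convex and $U\neq\emptyset$, then at most two steps make progress.*

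*Proof.* Let $m$ be the restriction of $\mu$ to $U$. For $z\in[0,\infty)^U$ and $a\in U$, let $G_a(z)$ be the value of $g_a$ with $z$ on $U$ and $\mu$ elsewhere. Here $T_l$, $T_p$ and $S_m$ are extended by their defining expressions. Norms are maximum norms.

The map $G$ is nonnegative, monotone and continuous, and it is $2$-Lipschitz on $[0,1]^U$. Suppose that the coordinates of $z(t)$ are nonnegative, convex, and either all nondecreasing or all nonincreasing. Then $G_a(z(t))$ is convex in $t$, because sums, maxima and products of two such functions are convex.

We identify a vector on $U$ with the interpretation that extends it by $X$.

*A criterion for steps.* Let $0\le x\le y\le m$. Let $d\ge0$ be positive exactly where $x_a<y_a$, and put $z(t)=\max(x,y-td)$. Suppose that

$$G_a(z(t))>y_a-td_a\quad\text{whenever }d_a>0,\ t>0\text{ and }y_a-td_a\ge x_a. \tag{4}$$

Then there is a step to $y$ from every $x'\in[0,1]^U$ with $x'\ge x$.

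To see this, use the weight $d_a$ where it is positive and the weight $1$ elsewhere. Only atoms with $d_a>0$ can fail (J1). For such an atom, let $J\ge x'$ pass at $a$ with $t=\delta_J(a)>0$. If no argument has shortfall greater than $t$, then $J(b)\ge z_b(t)$ for the arguments in $U$, and $J(b)\ge\mu(b)$ for the others. By (3),

$$y_a-td_a=J(a)\ge g_a(J)\ge G_a(z(t)).$$

This contradicts (4), so (J2) holds.

*A perturbed system.* For $\varepsilon\ge0$, let $p(\varepsilon)$ be the least fixpoint of $z\mapsto\min(m,(G(z)-\varepsilon)^+)$ on the box $[0,m]$. It is nonincreasing in $\varepsilon$, and it is $0$ for $\varepsilon\ge2$. As $\varepsilon'$ decreases to $\varepsilon$, the vectors $p(\varepsilon')$ increase to a fixpoint for $\varepsilon$ that is at most $p(\varepsilon)$. So they converge to $p(\varepsilon)$. Put

$$\varepsilon_*=\inf\{\varepsilon>0: p_a(\varepsilon)<m_a\text{ for all }a\in U\},\qquad p=p(\varepsilon_*).$$

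For $\varepsilon>\varepsilon_*$, and by continuity for $\varepsilon=\varepsilon_*$, we have

$$p(\varepsilon)=(G(p(\varepsilon))-\varepsilon)^+. \tag{5}$$

*Case 1: $\varepsilon_*>0$.* We first step from $X$ to $p$. Choose $\varepsilon>\varepsilon_*$ such that $p'=p(\varepsilon)$ has the same support as $p$ and $d=p-p'$ has norm less than $\varepsilon_*$. On this support, (5) gives

$$d_a=G_a(p)-G_a(p')+\varepsilon-\varepsilon_*>0.$$

For such $a$, the function $h(t)=G_a((p-td)^+)-(p_a-td_a)$ is convex, with $h(0)=\varepsilon_*<\varepsilon=h(1)$. Hence $h>0$ on $[1,\infty)$. On $[0,1]$ we have $h(t)\ge G_a(p')-p_a=\varepsilon-d_a>0$. So (4) holds with $x=0$ and $y=p$. If $p_a=m_a$ for some $a$, we have made progress.

Otherwise choose $0<r<\varepsilon_*/2$ with $p_a+r<m_a$ for all $a$. For $0<\varepsilon<\varepsilon_*$, the monotone map $z\mapsto\min(p+r,(G(z)-\varepsilon)^+)$ sends the box $[p,p+r]$ to itself. Let $q^\varepsilon$ be a fixpoint. If $\|q^\varepsilon-p\|<r$, then $q^\varepsilon=(G(q^\varepsilon)-\varepsilon)^+$. This gives $p_a(\varepsilon)\le q^\varepsilon_a<m_a$ for all $a$, contrary to $\varepsilon<\varepsilon_*$. So $\|q^\varepsilon-p\|=r$. A limit point $q$ as $\varepsilon$ increases to $\varepsilon_*$ satisfies

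$$q\ge p,\qquad\|q-p\|=r,\qquad q\le(G(q)-\varepsilon_*)^+.$$

Now let $d=q-p$. If $d_a>0$, the function $h(s)=G_a(p+sd)-(p_a+sd_a)$ is convex, with $h(0)\le\varepsilon_*\le h(1)$. Hence $h\ge\varepsilon_*$ on $[1,\infty)$. On $[0,1]$ we have

$$h(s)\ge G_a(p)-q_a\ge G_a(q)-2r-q_a\ge\varepsilon_*-2r>0.$$

Let $y=p+sd$, with $s$ as large as $y\le m$ allows. Then (4) holds with $x=p$, and $y_a=m_a$ for some $a$. The second step therefore completes the progress.

*Case 2: $\varepsilon_*=0$.* Here $p=G(p)$, so $p=m$ by (3) and Lemma 2. For small $\varepsilon>0$ we therefore have $0<p_a(\varepsilon)<m_a$ and $G_a(p(\varepsilon))=p_a(\varepsilon)+\varepsilon$ for all $a\in U$.

By its defining expression, each $G_a$ is a maximum of at most two polynomials. Choose a sequence of such small $\varepsilon_j\to0$ along which the same polynomial $Q_a$ attains the maximum at $p(\varepsilon_j)$, for every $a$. Then $Q_a(m)=m_a>0$, and

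$$Q_a(m-e)=m_a-(Ae)_a+R_a(e). \tag{6}$$

Here $A\ge0$ is the Jacobian of $Q$ at $m$. The remainder is $R_a(e)=e_be_c$ if $Q_a=z_bz_c$ with $b,c\in U$, and $R_a=0$ otherwise. The variables of $Q_a$ are exactly those $b$ with $A_{ab}>0$. We call them the *successors* of $a$. For the positive vectors $e^j=m-p(\varepsilon_j)$, equation (6) gives

$$(Ae^j)_a=e^j_a-\varepsilon_j+R_a(e^j). \tag{7}$$

Let $L$ be a strongly connected component of the successor graph that no edge leaves, and restrict all vectors to $L$. Let $v$ be a limit point of $e^j/\|e^j\|$. Since $R_a$ is quadratic and $e^j\to0$, (7) yields $Av\le v$. A zero of $v$ would propagate to its successors and hence to all of $L$. So $v$ is positive.

Call $a\in L$ *strict* if $(Av)_a<v_a$ or $R_a\ne0$. Some atom is strict. Otherwise $Av=v$, and (7) gives $(Ae^1)_a<e^1_a$ for all $a\in L$. But an atom minimizing $e^1_a/v_a$ would have $(Ae^1)_a\ge e^1_a$.

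Let $Y$ be $m$ on $L$ and $X$ elsewhere. On $L$, use the weights $v$, and let the rank of an atom be its distance to a strict atom in the successor graph. Atoms outside $L$ satisfy (J1).

Let $a\in L$, let $J\ge X$ pass at $a$ with $t=\delta_J(a)>0$, and put $e_b=(m_b-J(b))^+$. By (3),

$$m_a-tv_a=J(a)\ge g_a(J)\ge Q_a(m-e).$$

If no argument has shortfall greater than $t$, then $e_b\le tv_b$ for all successors $b$. By (6),

$$tv_a\le(Ae)_a-R_a(e)\le t(Av)_a\le tv_a.$$

Equality holds throughout. So every successor has $e_b=tv_b$, that is, shortfall $t$, and $a$ is not strict. One of the successors therefore has smaller rank than $a$. This proves (J2), and the step to $Y$ makes progress. ∎

Without the product, unit steps suffice. The proof adapts cycle acceleration from interval analysis (Su and Wagner 2004; Leroux and Sutre 2007).

**Lemma 6.** *If $K$ is convex, does not use $T_p$, and $U\ne\emptyset$, then at most $|K|+2$ unit steps make progress.*

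*Proof.* Let $k=|K|$, and take plain steps $X=X_0\le X_1\le\dots\le X_{k+1}=Z$. Suppose that they make no progress. Then $X_{k+1}\ne X_k$, since otherwise Lemma 2 would give $X_k=\mu$ on $K$. For each atom $a$ that increased, let $\tau(a)$ be the last $i$ with $X_i(a)>X_{i-1}(a)$.

Suppose that $i=\tau(a)\ge2$. By (3), $Z(a)=g_a(X_{i-1})>g_a(X_{i-2})$. The function $g_a$ is a maximum of affine functions whose variables have positive integer coefficients. One that attains the maximum at $X_{i-1}$ must contain an argument $b=\pi(a)$ that increased at time $i-1$. Thus $\tau(b)\ge\tau(a)-1$, and

$$g_a(J)\ge Z(a)+J(b)-X_{i-1}(b)\quad\text{for all }J\ge Z. \tag{8}$$

Starting from an atom with $\tau=k+1$, we can apply $\pi$ at least $k$ times. So $\pi$ has a cycle $L\subseteq U$. Let $a_0$ minimize $\tau$ on $L$. For $a=a_0$ we have $\tau(b)\ge i$, and hence $X_{i-1}(b)<Z(b)$ in (8).

Obtain $Y$ from $Z$ by adding $\min_{a\in L}(\mu(a)-Z(a))$ on $L$. Rank each atom of $L$ by the number of applications of $\pi$ needed to reach $a_0$. Let $J\ge Z$ pass at $a\in L$ with $J(a)<Y(a)$. By (3) and (8), $\delta_J(\pi(a))\ge\delta_J(a)$, strictly if $a=a_0$. So there is a unit step from $Z$ to $Y$, and it makes progress. ∎

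We can now show that the stepwise completion is complete and sound.

**Proposition 1 (Completeness).** *Every answer set of a tame program $P$ extends to a model of $scomp_{2n}(P)$. If $P$ does not use $T_p$, it also extends to a model of $scomp^1_{n(n+2)}(P)$.*

*Proof.* An answer set satisfies $comp(P)$ and equals $\mu$. Start from $0$ and treat the components in order. Progress can be made at most $|K|$ times in a component $K$. So by Lemmas 3 to 5, at most $2|K|$ steps reach $\mu$ on $K$. Without $T_p$, Lemmas 3, 4 and 6 give at most $|K|(|K|+2)$ unit steps. Sum over the components, and pad with steps that change nothing. ∎

**Proposition 2 (Soundness).** *For every program $P$ and every $k$, the restriction $I$ of a model of $scomp_k(P)$ or $scomp^1_k(P)$ to the atoms of $P$ is an answer set.*

*Proof.* By (2), it suffices to show that a step from $X\le\mu$ leads to some $Y\le\mu$. Suppose not. Among the atoms that maximize $\delta_\mu$, take an atom $a$ of least rank. Then $Y(a)>\mu(a)\ge\max(X(a),f_a(X))$, so (J1) fails and (J2) must hold. Since $f_a(\mu)=\mu(a)<1$, the interpretation $\mu$ passes at $a$. Taking $J=\mu$ in (J2) contradicts the choice of $a$. ∎

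Together the two propositions give our main result.

**Theorem 1.** *Let $P$ be a tame program whose normal form has $n$ atoms.*

1. *The answer sets of $P$ are exactly the restrictions of the models of $scomp_{2n}(P)$. This theory adds $O(n^2)$ symbols to the completion and uses only the operations of $P$ and of ŁΠ.*
2. *If $P$ is also a Łukasiewicz program, its answer sets are exactly the restrictions of the models of $scomp^1_{n(n+2)}(P)$. This is a theory of $\text{Ł}_\Delta$ that adds $O(n^3)$ symbols to the completion.*

*Both theories can be constructed in polynomial time.*

Some discontinuous operation such as $N_m$ is unavoidable. Janssen et al. (2012) observe that the answer sets of a program with $S_l$ need not form a closed set. The models of a theory with continuous operations form a compact set, and so does every projection of that set.

## 5 Loop Formulas

A Łukasiewicz program need not be tame, because one component may mix $T_m$, $T_l$ and $S_l$. Such programs still have finitely many loop formulas, with no atoms beyond those of the normal form. Our formulas are indexed by the ways of cutting all loops at once.

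**Definition 5 (Cut).** A **cut** $\theta$ keeps the rules of the leaves. It replaces each other body $f_a$ by $f_a$ itself, by an argument of $a$, by $0$ or by $1$, in such a way that no cycle of positive dependencies remains. Unfolding the new rules gives, for each atom $a$, a formula $\theta_a$ in constants and negative literals. Let $f_a[\theta]$ be $f_a$ with each argument $b$ replaced by $\theta_b$. The **loop formula** of $\theta$ is

$$LF(\theta):\qquad\bigwedge_a\big(f_a[\theta]\le\theta_a\big)\ \Rightarrow\ \bigwedge_a\big(a\le\theta_a\big).$$

There are at most $5^n$ cuts. Each $LF(\theta)$ has $O(n)$ distinct subformulas.

**Lemma 7.** *For every Łukasiewicz program and every $I$, some cut $\theta$ satisfies $I(\theta_a)=\mu(a)$ for all $a$.*

*Proof.* List atoms one at a time. An atom $a$ may be listed if it is a leaf, if $\mu(a)\in\{0,1\}$, if both of its arguments are listed, or if $\mu(a)=\mu(b)$ for a listed argument $b$. If all atoms get listed, these reasons define the required cut.

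Otherwise let $W$ be the set of unlisted atoms. Choose $\varepsilon>0$ smaller than every positive value of $\mu$ and every positive difference of two values of $\mu$. Let $J$ be $\mu-\varepsilon$ on $W$ and $\mu$ elsewhere, and let $a\in W$.

If $a$ has connective $T_l$ or $S_l$, then no truncation occurs at $\mu$, since $0<\mu(a)<1$. Moreover, some argument is in $W$. If $a$ has connective $T_m$ or $S_m$, then every argument $b$ with $\mu(b)=\mu(a)$ is in $W$. In both cases $f_a(J)\le\mu(a)-\varepsilon$. This contradicts Lemma 2. ∎

**Theorem 2.** *The answer sets of a Łukasiewicz program $P$ in normal form are exactly the models of the finite $\text{Ł}_\Delta$ theory $comp(P)\cup\{LF(\theta):\theta\text{ a cut}\}$.*

*Proof.* Let $I$ be an answer set. If the premise of $LF(\theta)$ holds in $I$, then $J(a)=I(\theta_a)$ satisfies $f(J)\le J$. Hence $I=\mu\le J$, which is the conclusion.

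Conversely, let $I$ be a model of the theory. For the cut of Lemma 7, the premise holds and the conclusion says $I\le\mu$. Now apply (2). ∎

As in the procedure of Lin and Zhao (2004), these formulas can be added lazily. Every model of the completion that is not an answer set violates one of them, so the procedure terminates.

## 6 Limits of Polynomial Translations

For $C\subseteq\{T_m,T_l,T_p,S_l,S_p\}$, a **$C$-program** is a standard program with connectives in $C\cup\{S_m\}$. We always allow $S_m$, since several rules with the same head already express it. We show that the three kinds of components in Definition 2 cannot be mixed freely.

The reductions start from the NP-complete problem SUBSET SUM. Given positive integers $s_1,\dots,s_n$ and $t$, it asks whether $s\cdot\beta=t$ for some $\beta\in\{0,1\}^n$. Each reduction builds a monotone circuit and feeds its output back into its input. In the resulting program, each gate is an atom. In a fixpoint, all gates are monotone functions of the input atom. So the least fixpoint is determined by the least fixpoint of a map in one variable.

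**Lemma 8.** *From positive integers $s_1,\dots,s_n$ one can construct, in polynomial time, an integer $M>0$ and a circuit $\Phi$ with the following properties. Its gates are $\min$, $\max$, $+$ and integer constants, and its inputs are $u$, $2t$ and $-2t$. For every integer $t$, the least fixpoint of $u\mapsto\min(M,\max(0,\Phi))$ equals $M$ if and only if no $\beta\in\{0,1\}^n$ has $s\cdot\beta=t$.*

*Proof.* Put $w_k=6\cdot4^{n-k}\sum_is_i$, $W_k=\sum_{i>k}w_i$ and $M=W_0+1$. For $\sigma\in\{-1,0,1\}$, put $w'_k=w_k/2+\sigma s_k$. Since $W_k<w_k/3$ and $s_k\le w_k/6$, we have $W_k\le w'_k\le w_k-W_k$. Starting from $F_0=u$ and $H_0=0$, define

$$\begin{aligned}F_k&=\min\big(F_{k-1},\ \max(H_{k-1}+w'_k,\ F_{k-1}-w_k+w'_k)\big),\\ H_k&=\min\big(H_{k-1}+w'_k,\ \max(H_{k-1},\ F_{k-1}-W_k)\big).\end{aligned}$$

Let $\Phi_\sigma(u)=F_n+H_n$, and write $R=F_{k-1}-H_{k-1}$. Substitution shows two things about stage $k$.

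- If $0\le R\le W_k$, it changes neither $F$ nor $H$.
- If $w_k\le R\le w_k+W_k$, it raises $H$ by $w'_k$ and lowers $F-H$ by $w_k$.

Consequently $\Phi_\sigma(w\cdot\beta)=2\,w'\cdot\beta=w\cdot\beta+2\sigma\,s\cdot\beta$ for all $\beta\in\{0,1\}^n$.

For $\sigma=0$, stage $k$ leaves $F+H$ unchanged if $R\le W_k$ or $R\ge w_k$. If $W_k<R<w_k$, it raises $F+H$ by

$$\min(w_k/2,\ R-W_k,\ w_k-R,\ w_k/2-W_k)>0.$$

Suppose that $u\in[0,W_0]$ and this last case never occurs. Then $0\le F_k-H_k\le W_k$ for all $k$, by induction. As $W_n=0$, it follows that $u=w\cdot\beta$ for some $\beta$. So $\Phi_0(u)>u$ at all other points of $[0,W_0]$.

Let $\Phi=\max(\Phi_0,\ \Phi_1-2t,\ \Phi_{-1}+2t)$. On $[0,W_0]$ we have $\Phi\ge u$, with equality exactly at the points $w\cdot\beta$ with $s\cdot\beta=t$. Iterating the truncated map from $0$ gives a bounded nondecreasing sequence of integers. So its least fixpoint is an integer in $[0,M]$, and the claim follows. ∎

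**Proposition 3.** *Answer set existence is coNP-hard for $\{T_m,T_l,S_l\}$-programs and for $\{T_m,T_p,S_l\}$-programs.*

*Proof.* Take the circuit of Lemma 8, including the truncation, and add a gate $y=u-M$. Let $B$ be a power of two that bounds the absolute values of all gates for $u\in[0,M]$. Each gate at most doubles such a bound, so polynomially many bits suffice.

We represent $u\in[-B,B]$ by a truth value $E(u)$, where $E$ is continuous and strictly increasing and $E(0)=1/2$. Then $T_m$ and $S_m$ compute $\min$ and $\max$. Addition, for $u,u',u+u'\in[-B,B]$, is obtained as follows.

- With $T_l$, take $E(u)=1/2+u/(4B)$. Then $E(u+u')=S_l\big(T_l(E(u),3/4),\,T_l(E(u'),3/4)\big)$.
- With $T_p$, take $E(u)=\frac12\big(1+\frac1{2B}\big)^u$, which lies in $(0,1)$. Then $E(u+u')=S_l(x,x)$ for $x=T_p(E(u),E(u'))$.

Integer constants are built from the rationals $E(0)$ and $E(\pm1)$ by doubling and adding.

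Feed the truncated output back into the input atom. In every fixpoint, this atom has the value $E(u)$ for some $u\in[0,M]$, so all gates are simulated exactly. Finally, add the constraint $1/2\gets N_l(y)$, which says $u\ge M$. By Lemma 8, the program has an answer set if and only if the instance has no solution. ∎

The next circuit has no maximum gates. A single squaring replaces them.

**Lemma 9.** *From an instance of SUBSET SUM one can construct, in polynomial time, a rational $\kappa\in(0,1)$ and a circuit $\Psi(z)$ on $[0,1]$. Its gates are $\min$, $+$, nonnegative rational constants, multiplications by rationals in $[0,1]$, and one squaring of the input. Moreover:*

1. *if there is a solution, then $\Psi(z)\ge z+\kappa/32$ for some $z\in(1/2,1]$;*
2. *if there is none, then $\Psi(z)<z$ for all $z\in[1/2,1]$.*

*Proof.* Put $s_0=-t$, $s_{n+1}=0$, $L=8\sum_k|s_k|$, $\eta=1/L$ and $\kappa=\eta^{2n+2}$. Let $c_0=7$ and $c_k=(L-1)\eta^{2k}$ for $1\le k\le n+1$. Define

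$$x_0=z,\qquad x_{k+1}=\min(1,\ Lx_k,\ L(1-x_k)),$$

$$C_\pm=\sum_{k=0}^{n+1}(c_k\pm\kappa s_k)x_k,\qquad\Psi=\tfrac18\big(z^2+\min(C_+,C_-)+\kappa/2\big).$$

With $q_k=x_k(1-x_k)$ we have

$$0\le r_k:=(x_k-\eta x_{k+1})(1-x_k-\eta x_{k+1})=q_k-\eta^2q_{k+1}-(\eta-\eta^2)x_{k+1}.$$

Multiply by $\eta^{2k}$ and sum over $0\le k\le n$. This gives $z-z^2=D+\sum_{k\ge1}c_kx_k$, where $D=\kappa q_{n+1}+\sum_{k\le n}\eta^{2k}r_k\ge0$. Hence

$$8(\Psi-z)=\kappa/2-D-\kappa\Big|\sum_ks_kx_k\Big|. \tag{9}$$

Let $\beta$ be a solution, and put $\beta_0=1$. Set $x_{n+1}=0$. Going backwards, set $x_k=\eta x_{k+1}$ if $\beta_k=0$, and $x_k=1-\eta x_{k+1}$ if $\beta_k=1$. These values obey the recursion for $z=x_0>1/2$. They give $D=0$ and $|\sum s_kx_k|\le1/8$. So (9) proves the first claim.

Suppose that there is no solution, and let $z\ge1/2$. If $\min(x_k,1-x_k)\ge2\eta$ for some $k\le n$, then $r_k\ge\eta^2$ and $D\ge\kappa$. Otherwise each $x_k$ with $k\le n$ is within $2\eta$ of a bit $\beta_k$, and $\beta_0=1$. Then $\sum_{k\le n}s_k\beta_k$ is a nonzero integer, so $|\sum s_kx_k|\ge3/4$. In both cases (9) is negative.

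It remains to compute $C_\pm$ with the allowed gates. Fix a sign and put $\gamma_k=c_k\pm\kappa s_k$. We have $\kappa|s_k|\le\kappa L/8\le c_k/7$ and $c_k\ge7Lc_{k+1}$. Hence $\gamma_k\ge2L\gamma_{k+1}>0$. Define

$$V_k(\alpha)=\sum_{j\le k}\gamma_jx_j+\alpha x_k\qquad(|\alpha|\le\gamma_k).$$

Each $V_k(\alpha)$ is a convex combination of $V_k(-\gamma_k)$ and $V_k(\gamma_k)$. We have $V_0(-\gamma_0)=0$ and $V_0(\gamma_0)=2\gamma_0z$. The latter takes four doublings and one multiplication, as $\gamma_0\le8$. With $\alpha=2L\gamma_{k+1}\le\gamma_k$,

$$V_{k+1}(-\gamma_{k+1})=V_k(0),\qquad V_{k+1}(\gamma_{k+1})=\min\big(V_k(0)+2\gamma_{k+1},\ V_k(\alpha),\ V_k(-\alpha)+\alpha\big).$$

So $C_\pm=V_{n+1}(0)$ takes $O(n)$ allowed gates, with constants of polynomial length. ∎

**Proposition 4.** *Answer set existence is coNP-hard for $\{T_l,S_p\}$-programs and for $\{T_p,S_p\}$-programs.*

*Proof.* Let the circuit of Lemma 9 have $h$ additions. Let the integer $B\ge1$ bound its gates at $z=1$, and hence on $[0,1]$. Choose $j\ge1$, polynomial in the input length, such that $\varepsilon=2^{-j}$ satisfies $(h+j)\varepsilon B^2\le\kappa/32$. Represent $u\in[0,B]$ by the truth value $1-\varepsilon u$. In this representation:

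- $S_m$ computes the minimum.
- $S_p$ with the constant $1-\lambda$ multiplies by $\lambda$.
- $T_l$ computes $u+u'$, and $T_p$ computes $u+u'-\varepsilon uu'$. Both results lie between $(1-\varepsilon B)(u+u')$ and $u+u'$.
- $S_p$ applied to two copies of the input computes $\varepsilon z^2$. We multiply this by $2^j$ using $j$ further additions.

By induction over the gates, the simulated output $\hat\Psi$ satisfies $(1-\varepsilon B)^{h+j}\Psi\le\hat\Psi\le\Psi$. Hence $\Psi-\kappa/32\le\hat\Psi\le\Psi$.

Let $x$ and $o$ be the input and output atoms, and add the rule $x\gets S_m(1-\varepsilon,o)$. The representation reverses the order. So in the least fixpoint, $x$ represents the greatest fixpoint $z^*$ of $\min(1,\hat\Psi)$. This is the greatest $z\in[0,1]$ with $z\le\hat\Psi(z)$. By Lemma 9, $z^*>1/2$ if the instance has a solution, and $z^*<1/2$ otherwise. The constraint $\varepsilon/2\gets N_l(x)$ says $z^*\le1/2$, and completes the reduction. ∎

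**Theorem 3.** *Let $C\subseteq\{T_m,T_l,T_p,S_l,S_p\}$.*

1. *Suppose that $C$ is contained in $\{T_m,T_l,T_p\}$, in $\{T_m,S_l,S_p\}$ or in $\{T_l,T_p,S_l\}$. Then every $C$-program translates in polynomial time into a theory of ŁΠ whose models restrict exactly to its answer sets. If $C$ contains neither $T_p$ nor $S_p$, the theory can be taken in $\text{Ł}_\Delta$.*
2. *For every other $C$, no polynomial-time translation into ŁΠ preserves even the existence of a solution, unless coNP ⊆ ∃ℝ. No such translation into $\text{Ł}_\Delta$ exists unless NP = coNP.*

*Proof.* In the first case every $C$-program is tame, and Theorem 1 applies.

In the second case, $C$ meets each of $\{S_l,S_p\}$, $\{T_l,T_p\}$ and $\{T_m,S_p\}$. If $S_p\in C$, then Proposition 4 applies. Otherwise $C$ contains $S_l$, $T_m$ and one of $T_l,T_p$, and Proposition 3 applies. A translation would thus reduce a coNP-hard problem to a problem in ∃ℝ, respectively NP. ∎

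For Łukasiewicz programs we can determine the complexity exactly. We use two known results.

- True $\exists\forall$ sentences of linear real arithmetic with rational coefficients can be recognized in $\Sigma_2^P$ (Sontag 1985).
- Given integer vectors $s',s$ and an integer $t'$, it is $\Sigma_2^P$-complete to decide whether some bit vector $\alpha$ has $s'\cdot\alpha+s\cdot\beta\ne t'$ for all bit vectors $\beta$ (Berman et al. 2002).

In the second problem, complementing bits and dropping zero entries makes $s'$ and $s$ positive.

**Theorem 4.** *Answer set existence for Łukasiewicz programs is $\Sigma_2^P$-complete. Hardness holds even if the only negator is $N_l$ and the only constants are $0$ and $1$. For tame Łukasiewicz programs the problem is in NP.*

*Proof.* The last claim follows from Theorem 1. By (2), an answer set exists if and only if some model $I$ of $comp(P)$ lies below every $J$ with $f(J)\le J$. This is an $\exists\forall$ sentence of linear arithmetic, which gives membership in $\Sigma_2^P$.

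For hardness, guess each bit $\alpha_i$ by

$$p_i\gets N_l(q_i),\qquad q_i\gets N_l(p_i),\qquad0\gets T_m(p_i,q_i).$$

These rules allow exactly $(p_i,q_i)=(\alpha_i,1-\alpha_i)$ with $\alpha_i\in\{0,1\}$. Use the first construction of Proposition 3 for $t=t'-s'\cdot\alpha$, with $B$ large enough for all $\alpha$ and for the sums below. The bodies

$$S_m\big(E(0),T_m(p_i,E(2s'_i))\big)\qquad\text{and}\qquad S_m\big(E(-2s'_i),T_m(q_i,E(0))\big)$$

represent $2s'_i\alpha_i$ and $-2s'_i\alpha_i$. Additions then give the inputs $-2t$ and $2t$. By Lemma 8, a guess $\alpha$ extends to an answer set exactly when no $\beta$ has $s'\cdot\alpha+s\cdot\beta=t'$.

All constants used are dyadic. The rules $h_0\gets1$ and $h_{i+1}\gets T_l(h_i,N_l(h_{i+1}))$ force $h_i=2^{-i}$. So each nonzero constant in a body can be replaced by an $S_l$-sum of polynomially many $h_i$. The final constraint becomes $0\gets T_l(h_1,N_l(y))$. ∎

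## 7 Related Work

Loop formulas are due to Lin and Zhao (2004), and their fuzzy version to Janssen et al. (2012). The closest later work is by Alviano and Peñaloza (2015). They translate general Łukasiewicz programs into quantified arithmetic. They also give a quantifier-free ordered completion when $S_l$ is not recursive, and treat the pattern $a\gets S_l(a,a)$ separately in otherwise acyclic programs. Our Example 1 is the program on which they show ordered completion to fail. Lemma 3 is essentially their bound on the number of iterations, so the new content of Theorem 1 lies in the disjunctive and convex components. Unlike us, they also treat connectives in rule heads.

The ranks in Definition 3 come from level rankings in classical answer set programming (Ben-Eliyahu and Dechter 1994; Niemelä 2008). The use of a positive vector with $Av\le v$ in Lemma 5 follows the Perron–Frobenius analysis of monotone polynomial systems (Etessami and Yannakakis 2009; Esparza et al. 2010). That work is mainly concerned with approximating least fixpoints. Lemma 5 gives an exact certificate in the presence of maxima and truncation, for arbitrary real values of the negative literals. Baldan et al. (2021) give a different test for least fixpoints, for non-expansive maps. The connectives $T_l$, $T_p$, $S_l$ and $S_p$ are not non-expansive in the maximum norm.

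The existence of some finite theory as in Theorem 2 already follows from quantifier elimination. The theorem supplies explicit formulas.

Blondeel et al. (2014) obtained membership in $\Sigma_2^P$ under Łukasiewicz semantics, several easier subclasses, and a pseudo-polynomial algorithm for programs without negation. The $\Sigma_2^P$-hardness proofs of Blondeel et al. and of Alviano and Peñaloza use connectives in rule heads, which Theorem 4 does not need. The related systems of equations with minimum, maximum and addition are solved by strategy iteration in Gawlitza and Seidl (2007) and in Monniaux and Seidl (2026), who also discuss certificates. Bordeaux et al. (2011) prove hardness for fixpoints of integer bound propagation, where rounding is available.

Lemma 9 adapts ideas from the hardness of quadratic programming with one negative eigenvalue (Pardalos and Vavasis 1991; Matsui 1996). Its telescoping identity is of the kind used to project deformed cubes onto a parabola (Gärtner et al. 2013). What is needed in addition here is to compute the function by a monotone circuit.

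## 8 Conclusion

We have translated tame FASP programs into fuzzy theories of quadratic size. Tame programs include all programs with t-norm bodies, as well as two kinds of recursion through t-conorms. Unless coNP ⊆ ∃ℝ, this accounts for every set of standard connectives that has a polynomial-time translation into ŁΠ. Unrestricted Łukasiewicz programs have finitely many loop formulas, but their answer set existence problem is $\Sigma_2^P$-complete. We have not implemented the translation, and we do not know whether linear size is possible for all tame programs.
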